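# LOWER BOUNDS ON THE RATE OF CONVERGENCE OF OPTIMIZATION-BASED METHODS FOR NORMALIZED NASH EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The globalized Newton method of Dreves, von Heusinger, Kanzow and Fukushima computes a normalized Nash equilibrium by solving optimization problems over the joint strategy set. We show that its local rates cannot be improved by choosing other objective functions. Our methods know the cost functions. In each round they globally minimize a bounded number of arbitrary lower semicontinuous functions over the strategy set and learn the germ of the constraint at the minimizers. Take any game with player-convex $C^2$ costs whose pseudo-gradient violates the Frobenius integrability condition. We construct random strongly convex constraints on which every such method, almost surely, is at best linearly convergent (class $C^{1,1}$), is slower than a prescribed superlinear rate (class $C^2$), or has R-order at most $d+\kappa-1$ (class $C^{d,\kappa}$, $d\ge2$). The last order is attained locally. If instead the game is integrable and pseudomonotone, one such method terminates finitely on every nonempty compact convex strategy set.

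**Key Words:** Generalized Nash equilibrium problem, Optimization subproblem, Lower bound, Order of convergence, Frobenius integrability, Ville cycle.

## 1 Introduction

This paper asks how fast a normalized Nash equilibrium can be approached by solving optimization problems. Many algorithms for games with jointly convex constraints work in this way, among them projection methods [7], relaxation methods [9, 16], and the Newton methods of [5, 10], which maximize the regularized Nikaido-Isoda function over the joint strategy set.

Under regularity conditions, the method of Dreves, von Heusinger, Kanzow and Fukushima [5] converges superlinearly for $C^2$ data and quadratically for $C^{2,1}$ data. Its authors remark that the smoothness of costs and constraints is needed for superlinear convergence. For the constraints this is not obvious, because the subproblems treat them exactly. A potential game is solved by a single optimization problem, however rough the strategy set is. The Josephy-Newton method [7] needs no smooth constraints either, but its subproblems are nonsymmetric variational inequalities. One may therefore hope that better objective functions would remove the smoothness assumption or raise the order.

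We consider $N$ players. Player $\nu$ chooses the block $x^\nu$ of $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and has the cost function $\theta_\nu$. The *pseudo-gradient* of the game is $G(x):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N$. The following is assumed throughout.

**Assumption 1.1** *(i) Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is of class $C^2$ and convex in $x^\nu$.*

*(ii) The joint strategy set is $X=\{x\mid g(x)\le0\}$, where $g:\mathbb R^n\to\mathbb R$ is* admissible, *meaning that $g$ is convex and $X$ is nonempty and compact.*

The *normalized Nash equilibria* [15], briefly *equilibria*, are then the solutions of

$$\bar x\in X,\qquad G(\bar x)^T(x-\bar x)\ge0\quad\text{for all }x\in X, \tag{1}$$

see [6]. At least one exists since $X$ is compact. By a *game* we mean the cost functions alone. They are fixed and known, whereas $g$ is accessed through subproblems.

The answer to our question depends on whether $G$ satisfies the Frobenius integrability condition. Suppose that it does not, as is the case for every strongly monotone quadratic game with $n\ge3$ and nonsymmetric $G'$. Theorem 3.6 then gives the following limits for methods that solve boundedly many subproblems per round.

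- For $C^{1,1}$ constraints, superlinear convergence cannot be guaranteed.
- For $C^2$ constraints, no prescribed superlinear rate can be guaranteed.
- For $C^{d,\kappa}$ constraints with $d\ge2$ and $\kappa\in(0,1]$, no R-order above $d+\kappa-1$ can be guaranteed.

In particular, the quadratic order in [5] is optimal. The examples have one strongly convex constraint, a Slater point and a unique equilibrium. They are drawn from distributions that do not depend on the method. For pseudomonotone games the hypothesis is also necessary, since integrability then allows finite termination (Theorem 4.2).

Limits on the order of convergence are classical when a method sees only function values and derivatives. We refer to Brent, Winograd and Wolfe [3] for equations, and to Nemirovsky and Yudin [14, Section 8.1.1] and Arjevani, Shamir and Shiff [2] for strongly convex minimization. These are the closest results known to us, and we use the familiar device of hiding perturbations in nested regions. Their arguments do not cover optimization subproblems, whose solutions depend on the unknown data and may land inside the hidden region. Indeed, a single subproblem solves a minimization problem. Recent lower bounds for saddle point problems and variational inequalities [13, 18] count evaluations of an unknown objective or operator in growing dimension. Here the operator is known and the dimension is fixed.

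To keep the solutions of the subproblems out of the hidden region, we borrow two ideas from consumer theory. A nonintegrable vector field has closed curves along which it always points forward; see Ville [17] and Hurwicz and Richter [12]. Choices made by optimization, on the other hand, cannot reveal a cycle of preferences; see Houthakker [11]. We make both facts quantitative and apply them on every scale.

Section 2 defines the class of methods and recalls the results that we need. The lower bounds are proved in Section 3 and the matching upper bounds in Section 4. Section 5 discusses the scope of the model.

As to notation, $\|\cdot\|$ is the Euclidean norm or an induced norm, $B(x,r)$ is a closed ball, $G'$ is the Jacobian, and $D^j$ is the $j$th derivative. The class $C^{d,\kappa}$ consists of the $C^d$ functions whose $d$th derivative is Hölder continuous with exponent $\kappa$. Positive definite matrices need not be symmetric. Convergence $x^k\to\bar x$ is *R-superlinear* if $\|x^k-\bar x\|^{1/k}\to0$. Its *R-order exceeds* $\varrho$ if $\limsup_k\|x^k-\bar x\|^{1/\varrho_1^k}<1$ for some $\varrho_1>\varrho$.

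## 2 Preliminaries

We first specify how a method may access the constraint.

**Definition 2.1** A *subproblem* $S$ consists of a nonempty compact set $Y\subset\mathbb R^n$ and a lower semicontinuous function $\Phi:Y\times\mathbb R\to\mathbb R\cup\{+\infty\}$ that is nondecreasing in its second argument. We write $S(g)$ for the lexicographically smallest global solution of

$$\min_{y\in Y}\ \Phi(y,g(y)). \tag{2}$$

The *answer* to $S$ is the point $S(g)$ together with the germ of $g$ at this point.

The solution set of (2) is nonempty and compact, so $S(g)$ is well defined. Two functions have the same germ at a point if they agree near it. Thus the answer includes the value of $g$ and all derivatives that exist.

To minimize a lower semicontinuous function $f$ over $X$, let $Y$ be a ball containing $X$, and put $\Phi(y,t)=f(y)$ for $t\le0$ and $\Phi(y,t)=+\infty$ for $t>0$. Convexity of $f$ is not required. Best responses and penalty, barrier and augmented Lagrangian subproblems on compact sets also have the form (2). The choice $Y=\{x\}$ simply evaluates $g$ and its derivatives at $x$.

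**Lemma 2.2** *Let $g\le\tilde g$ be admissible and let $y=S(g)$. If $\tilde g(y)=g(y)$, then $S(\tilde g)=y$.*

**Proof.** Replacing $g$ by $\tilde g$ does not decrease the objective in (2) anywhere and does not change it at $y$. Hence the new solution set contains $y$ and is contained in the old one. □

**Definition 2.3** A *method of width $q$* is a rule which, for every $k\ge0$, maps the answers received in rounds $1,\dots,k$ to a point $x^k\in\mathbb R^n$ and to $q$ subproblems for round $k+1$.

The rule may depend on the game in any way, and its computational cost is ignored.

The algorithm of [5] uses, for two parameters $\gamma\in\{\alpha,\beta\}$, the points

$$y_\gamma(x)=\operatorname*{argmin}_{y\in X}\ \sum_{\nu=1}^N\theta_\nu(y^\nu,x^{-\nu})+\frac\gamma2\|y-x\|^2 .$$

Its merit function, the gradient of that function, and its Newton equation at $x$ are determined by $y_\alpha(x)$, $y_\beta(x)$ and the germ of $g$ at $y_\beta(x)$. Given a ball containing $X$, it is therefore a method of width two. Once full Newton steps are accepted, it needs one round per iteration. For a single constraint, [5, Theorem 3.6] implies the following.

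**Theorem 2.4** *Let $g\in C^2$ satisfy the Slater condition. Suppose that $g(\bar x)=0$ and $G(\bar x)+\bar\lambda\nabla g(\bar x)=0$ with $\bar\lambda>0$, and that $G'(\bar x)+\bar\lambda\nabla^2g(\bar x)$ is positive definite. If $\bar x$ is an accumulation point of the iterates of [5, Algorithm 3.1], then full Newton steps are eventually accepted and the iterates converge superlinearly to $\bar x$. The convergence is quadratic if $g$ and all $\theta_\nu$ have locally Lipschitz second derivatives.*

We now come to the property that separates easy games from hard ones.

**Definition 2.5** The game is *integrable* if, at every $x$ with $G(x)\ne0$,

$$a_1^TG'(x)a_2=a_2^TG'(x)a_1\quad\text{for all }a_1,a_2\perp G(x). \tag{3}$$

Potential games are integrable, and so are all games with $n\le2$. Now let $n\ge3$ and $G(x)=Mx+v$ with $M$ nonsingular and nonsymmetric. Choose $a_1,a_2$ with $a_1^TMa_2\ne a_2^TMa_1$, and then $x$ with $0\ne G(x)\perp a_1,a_2$. This shows that the game is not integrable. A strongly monotone example with $x^1=x_1$ and $x^2=(x_2,x_3)$ is

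$$\theta_1(x)=\tfrac12x_1^2+x_1x_2,\qquad\theta_2(x)=\tfrac12(x_2^2+x_3^2)-x_1x_2 .$$

In Section 4 we use the theorem of Frobenius for $C^1$ fields, see [8, Chapter VI].

**Lemma 2.6** *If the game is integrable, every point with $G(x)\ne0$ has an open neighbourhood on which $\nabla u=\varphi G$ for some $C^1$ function $u$ and some continuous function $\varphi>0$.*

## 3 Lower Bounds via Ville Cycles

In this section the game is not integrable. Fix $\hat x$ with $G(\hat x)\ne0$ at which (3) fails. Multiplying all costs by one positive constant changes neither the equilibria nor the class of methods. We may therefore assume that

$$\|G(\hat x)\|\le1,\qquad\|G'(x)\|\le\tfrac14\quad\text{for all }x\in B(\hat x,1). \tag{4}$$

Let $K(x):=\frac12(G'(x)-G'(x)^T)$. By continuity, there are $\sigma>0$ and $\rho\in(0,\frac12]$ such that every $c\in B(\hat x,\rho)$ satisfies

$$\|G(c)\|\ge\sigma,\qquad a_1^TK(c)a_2\ge\sigma\ \text{ for some orthonormal }a_1,a_2\perp G(c). \tag{5}$$

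We shall locate the equilibrium in thin sets of the form

$$Q(c,s):=\{p\mid\|p-c\|\le s,\ |G(c)^T(p-c)|\le s^2\}.$$

We call $Q(c,s)$ the *cell* with centre $c$ and size $s$. The first lemma shows that every small cell contains a discrete Ville cycle that is stable under perturbation.

**Lemma 3.1** *There are an integer $m\ge3$ and numbers $\varepsilon\in(0,1)$ and $0<r_0\le\min\{\rho,\sigma/12\}$ with the following property. Every cell $Q(c,s)$ with $c\in B(\hat x,r_0)$ and $0<s\le r_0$ contains cells $Q_1,\dots,Q_m$ of size $\varepsilon s$ such that, with indices modulo $m$,*

$$\|p-p'\|>2\varepsilon s,\qquad G(p')^T(p-p')\ge3\|p-p'\|^2\qquad\text{for all }p\in Q_j,\ p'\in Q_{j+1}. \tag{6}$$

**Proof.** Put $h:=2\sin(\pi/m)$, and choose $m\ge3$ so large that $\sigma\sin(2\pi/m)\ge12h^2$. Let $\varepsilon:=h^2/144\le1/36$. For $c\in B(\hat x,\rho)$, take $a_1,a_2$ from (5) and set $A:=G'(c)$, $t:=s/3$,

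$$w_j:=a_1\cos\frac{2\pi j}m+a_2\sin\frac{2\pi j}m,\qquad c_j:=c+tw_j-\frac{t^2}2\,(w_j^TAw_j)\,\frac{G(c)}{\|G(c)\|^2}.$$

Then $\|w_j-w_{j+1}\|=h$ and

$$w_j^TK(c)w_{j+1}=\sin(2\pi/m)\,a_1^TK(c)a_2\ge12h^2 .$$

As $t\to0$, we have $c_j=c+tw_j+O(t^2)$ and $G(c_j)=G(c)+tAw_j+o(t)$. Both expansions are uniform in $c$, by (5) and the uniform continuity of $G'$ on $B(\hat x,1)$. With $w=w_j$ and $w'=w_{j+1}$, they give

$$\begin{aligned}
G(c_{j+1})^T(c_j-c_{j+1})&=t^2\big[\tfrac12w'^TAw'-\tfrac12w^TAw+(w-w')^TAw'\big]+o(t^2)\\
&=t^2\big[w^TK(c)w'-\tfrac12(w-w')^TA(w-w')\big]+o(t^2).
\end{aligned}$$

The last bracket is at least $11h^2$. Hence we can fix $r_0$ such that, for $s\le r_0$,

$$\|c_j-c\|\le\tfrac s2,\qquad\tfrac34ht\le\|c_j-c_{j+1}\|\le\tfrac54ht,\qquad G(c_{j+1})^T(c_j-c_{j+1})\ge9h^2t^2. \tag{7}$$

Let $Q_j:=Q(c_j,\varepsilon s)\subseteq B(c,s)$. For $p\in Q_j$ and $x\in B(c,s)$, (4) yields

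$$|G(x)^T(p-c_j)|\le\varepsilon^2s^2+\|x-c_j\|\,\varepsilon s\le3\varepsilon s^2. \tag{8}$$

Taking $x=c$ and using $|G(c)^T(c_j-c)|\le t^2/2$, we obtain $Q_j\subseteq Q(c,s)$.

Now let $p\in Q_j$ and $p'\in Q_{j+1}$. Since $\varepsilon s\le ht/24$, (7) gives $2\varepsilon s<\|p-p'\|\le\frac32ht$. By (4), (7) and (8),

$$\begin{aligned}
G(p')^T(p-p')&=G(c_{j+1})^T(c_j-c_{j+1})+\big(G(p')-G(c_{j+1})\big)^T(c_j-c_{j+1})\\
&\qquad+G(p')^T(p-c_j)-G(p')^T(p'-c_{j+1})\\
&\ge9h^2t^2-7\varepsilon s^2=\big(9-\tfrac7{16}\big)h^2t^2\ge3\|p-p'\|^2 .
\end{aligned}$$

This proves (6). □

For each pair $(c,s)$ we fix one choice of $Q_1,\dots,Q_m$ and call these cells the *children* of $Q(c,s)$.

Next we show how to move the equilibrium to any point of a cell by increasing the constraint function. We start from

$$g_0(x):=\|x-\hat x\|^2-G(\hat x)^T(x-\hat x).$$

A triple $(g,z,r)$ with $r>0$ is called a *configuration* if

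- $g\in C^\infty$, $g\ge g_0$, and $I\preceq\nabla^2g\preceq3I$ on $\mathbb R^n$;
- $B(z,r)\subseteq B(\hat x,r_0)$, and $\nabla^2g=2I$ on $B(z,r)$;
- $g(z)=0$ and $\nabla g(z)=-G(z)$.

Such a function $g$ is admissible, and $(g_0,\hat x,r_0)$ is a configuration. Fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ that equals one on $B(0,\frac12)$ and vanishes outside $B(0,1)$. For a configuration $(g,z,r)$ and a point $p$, define

$$\ell_p(x):=-g(p)-\big(G(p)+\nabla g(p)\big)^T(x-p),\qquad b_p(x):=\chi\Big(\frac{x-z}r\Big)\,\ell_p(x).$$

**Lemma 3.2** *There are constants $\eta\in(0,\frac1{12}]$ and $C_0,C_1,\dots$, depending only on $\chi$, with the following property. Let $(g,z,r)$ be a configuration, let $\omega\in(0,1]$, and put*

$$s:=\eta\omega r,\qquad c:=z+12rs\,\frac{G(z)}{\|G(z)\|^2}. \tag{9}$$

*Then, for all $p,p'\in Q(c,s)$:*

*(i) $b_p\ge0$, and $\|D^jb_p\|\le C_j\omega r^{2-j}$ on $\mathbb R^n$ for all $j\ge0$;*

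*(ii) $B(p,s)\subseteq B(z,r/4)$, and $(g+b_p,p,r')$ is a configuration for every $r'\in(0,s]$;*

*(iii) if $G(p')^T(p-p')\ge3\|p-p'\|^2$ and $\|y-p\|\le\frac12\|p-p'\|$, then $b_{p'}(y)\le b_p(y)$.*

**Proof.** (i) Since $12r\le\sigma\le\|G(z)\|$, we have $\|c-z\|\le s$, and thus $\|p-z\|\le2s\le r/6$. The map $G+\nabla g$ vanishes at $z$ and is $3$-Lipschitz on $B(z,r)$. Hence $\|\nabla\ell_p\|\le6s$. Since $g$ is quadratic on this ball,

$$-g(p)=G(z)^T(p-z)-\|p-z\|^2=12rs+G(z)^T(p-c)-\|p-z\|^2 .$$

Here $|G(z)^T(p-c)|\le2s^2$, so that $|g(p)+12rs|\le6s^2\le rs$. For $x\in B(z,r)$ we have $\|x-p\|\le7r/6$, and therefore

$$4rs\le\ell_p(x)\le20rs .$$

Thus $b_p\ge0$. The Leibniz rule gives $\|D^jb_p\|\le C_jsr^{1-j}=C_j\eta\omega r^{2-j}$, with positive constants $C_j$ that depend only on $\chi$. We take $\eta:=\min\{1/12,1/C_2\}$. Then (i) holds, and in addition $\|\nabla^2b_p\|\le1$.

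(ii) The inclusion follows from $3s\le r/4$. The function $b_p$ vanishes outside $B(z,r)$, and $\nabla^2g=2I$ on this ball, so $I\preceq\nabla^2(g+b_p)\preceq3I$ everywhere. On $B(z,r/2)$ we have $g+b_p=g+\ell_p$. This function has Hessian $2I$ there, and at $p$ it has value $0$ and gradient $-G(p)$.

(iii) Since $\|p-p'\|\le2s$, the point $y$ lies in $B(z,r/4)$, where $b_{p'}-b_p=\ell_{p'}-\ell_p$. The gradient of this affine function has norm at most $3\|p-p'\|$. Its value at $p$ is

$$g(p)-g(p')-\big(G(p')+\nabla g(p')\big)^T(p-p')=\|p-p'\|^2-G(p')^T(p-p')\le-2\|p-p'\|^2 .$$

Hence its value at $y$ is at most $-\frac12\|p-p'\|^2$. □

The next lemma is the central step. It says that no subproblem can follow the equilibrium around the whole cycle.

**Lemma 3.3** *In the setting of Lemma 3.2, let $Q\subseteq Q(c,s)$ be a cell of size $\tilde s\le s$, and let $S$ be any subproblem. Then $Q$ has a child $Q_j$ such that*

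$$\|S(g+b_p)-p\|>\varepsilon\tilde s\quad\text{for all }p\in Q_j .$$

**Proof.** The centre of $Q$ lies in $B(z,r)\subseteq B(\hat x,r_0)$, so the children are defined. Suppose the assertion fails. Then there are points $p_j\in Q_j$, $j=1,\dots,m$, such that $y_j:=S(g+b_{p_j})$ satisfies $\|y_j-p_j\|\le\varepsilon\tilde s$. By (6) and Lemma 3.2(iii), $b_{p_{j+1}}(y_j)\le b_{p_j}(y_j)$.

Let $v_j$ be the optimal value of $S$ for $g+b_{p_j}$. The monotonicity of $\Phi$ gives

$$v_{j+1}\le\Phi\big(y_j,g(y_j)+b_{p_{j+1}}(y_j)\big)\le\Phi\big(y_j,g(y_j)+b_{p_j}(y_j)\big)=v_j .$$

Since the indices are cyclic, equality holds throughout. Thus $y_j$ also solves the subproblem for $g+b_{p_{j+1}}$, and so $y_{j+1}$ is lexicographically no larger than $y_j$. Going around the cycle again, we find that all $y_j$ coincide. But then $\|p_1-p_2\|\le2\varepsilon\tilde s$, contrary to (6). □

We now define the random constraint. No method enters its definition.

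**Construction 3.4** *(Random constraint function)*

**(C.0)** *Choose numbers $\omega_i\in(0,1]$ and integers $L_i\ge1$ for $i\ge0$. Put $z_0:=\hat x$ and*

$$r_{i+1}:=\tfrac12\,\varepsilon^{L_i}\eta\,\omega_ir_i . \tag{10}$$

*For $i=0,1,2,\dots$, carry out (C.1)–(C.3).*

**(C.1)** *Form the cell $Q(c,s)$ of (9) for the configuration $(g_i,z_i,r_i)$ and $\omega=\omega_i$.*

**(C.2)** *Replace the current cell $L_i$ times by one of its children. Each index is drawn uniformly from $\{1,\dots,m\}$, independently of all earlier draws.*

**(C.3)** *Let $z_{i+1}$ be the centre of the last cell. Put $b_i:=b_{z_{i+1}}$ and $g_{i+1}:=g_i+b_i$.*

*The result is $g:=g_0+\sum_{i\ge0}b_i$.*

The last cell in (C.2) has size $2r_{i+1}$. By Lemma 3.2(ii), every $(g_i,z_i,r_i)$ is a configuration, and

$$B(z_{i+1},r_{i+1})\subseteq B(z_i,r_i/4). \tag{11}$$

Let $\bar x$ be the common point of these balls.

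**Lemma 3.5** *For every outcome of Construction 3.4, the following statements hold.*

*(i) The function $g$ is admissible, strongly convex and of class $C^{1,1}$, and it is $C^\infty$ on $\mathbb R^n\setminus\{\bar x\}$. The Slater condition holds, $X\subseteq B(\hat x,1)$, and $\bar x$ is the only equilibrium.*

*(ii) If $\omega_i\to0$, then $g\in C^2$.*

*(iii) If $\omega_i=r_i^{d+\kappa-2}$ with an integer $d\ge2$ and $\kappa\in(0,1]$, then $g\in C^{d,\kappa}$.*

**Proof.** (i) By Lemma 3.2(i) and $r_i\le4^{-i}$, the series $\sum b_i$ and $\sum\nabla b_i$ converge uniformly. Passing to the limit, we see that $g-\frac12\|\cdot\|^2$ is convex, that $\nabla g$ is $3$-Lipschitz, and that

$$g(\bar x)=0,\qquad\nabla g(\bar x)=-G(\bar x)\ne0. \tag{12}$$

In particular, there is a Slater point. Away from $\bar x$ the series is locally finite. From $g\ge g_0$ and (4) we get $X\subseteq B(\hat x,1)$. Strong convexity and (12) give

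$$G(\bar x)^T(x-\bar x)\ge\tfrac12\|x-\bar x\|^2\quad\text{for all }x\in X, \tag{13}$$

so $\bar x$ solves (1). By (4) and (13), $G(x)^T(\bar x-x)\le-\frac14\|x-\bar x\|^2$ for $x\in X$. Hence there is no other solution.

(ii) For $j\ge2$, the derivative $D^jb_i$ vanishes outside the shell $\{x\mid r_i/2\le\|x-z_i\|\le r_i\}$. By (11), these shells are pairwise disjoint. Since $\|\nabla^2b_i\|\le C_2\omega_i\to0$, the series $\sum\nabla^2b_i$ converges uniformly.

(iii) Now $\|D^jb_i\|\le C_jr_i^{d+\kappa-j}$. This is summable for $j\le d$, so $g\in C^d$. Moreover,

$$\|D^db_i(x)-D^db_i(x')\|\le\min\{2C_dr_i^\kappa,\ C_{d+1}r_i^{\kappa-1}\|x-x'\|\}\le(2C_d+C_{d+1})\|x-x'\|^\kappa .$$

For given $x,x'$, the left-hand side is nonzero for at most two indices $i$, because the shells are disjoint. Since $D^dg_0$ is constant, the assertion follows. □

We can now prove the main result.

**Theorem 3.6** *Suppose that the game satisfies Assumption 1.1(i) and is not integrable. In each of the following cases there is a random constraint function $g$, with the properties in Lemma 3.5(i), such that the stated estimate holds with probability one for every $q\ge1$ and every method of width $q$.*

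*(a) The function $g$ is of class $C^{1,1}$, and*

$$\liminf_{k\to\infty}\|x^k-\bar x\|^{1/k}\ge(q+1)^{-\mu},$$

*where $\mu>0$ depends only on the game.*

*(b) Given numbers $e_k>0$ with $e_k^{1/k}\to0$, the function $g$ is of class $C^2$, and*

$$\|x^k-\bar x\|>e_k\quad\text{for all sufficiently large }k .$$

*(c) Given an integer $d\ge2$ and $\kappa\in(0,1]$, the function $g$ is of class $C^{d,\kappa}$, and*

$$\|x^k-\bar x\|\ge\exp\big(-C(d+\kappa-1)^k\big)\quad\text{for all }k,$$

*where $C<\infty$ may depend on the method and on the outcome $g$.*

**Proof.** We first derive an estimate that holds for all parameters of Construction 3.4. Call a subproblem $S$ *settled at stage $i$* if

$$\|S(g_i)-z_i\|>2r_i .$$

All later perturbations are nonnegative and vanish outside $B(z_i,r_i)$. By Lemma 2.2, a subproblem settled at stage $i$ therefore has the same answer, including the germ, for $g_i,g_{i+1},\dots$ and for $g$. By (11), it stays settled at all later stages, and $\|S(g)-\bar x\|>r_i$.

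Let $\mathcal F_i$ denote the draws made in constructing $g_1,\dots,g_i$, and let $S$ be determined by $\mathcal F_i$. Each of the next $L_i$ draws selects, with conditional probability at least $1/m$, a child as in Lemma 3.3. The selected child contains $z_{i+1}$ and has size at least $2r_{i+1}$. Hence one such draw suffices to settle $S$, and

$$\Pr(S\text{ is not settled at stage }i+1\mid\mathcal F_i)\le(1-1/m)^{L_i}\le\exp(-L_i/m). \tag{14}$$

Fix a method of width $q$ and apply it to $g$. We define stopping times $0=T_0<T_1<\cdots$ such that all subproblems of rounds $1,\dots,k$ are settled at stage $T_k$. Suppose $T_k$ has been defined. The first $k$ rounds are then the same for $g$ and for $g_{T_k}$. Consequently, $x^k$ and the $q$ subproblems of round $k+1$ are determined by $\mathcal F_{T_k}$. Add to them the subproblem with $Y=\{x^k\}$ and $\Phi=0$. Let $T_{k+1}$ be the first stage after $T_k$ at which all these $q+1$ subproblems are settled. By (14), for $j\ge0$,

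$$\Pr(T_{k+1}>T_k+j\mid\mathcal F_{T_k})\le(q+1)\exp\Big(-\frac1m\sum_{i=T_k}^{T_k+j-1}L_i\Big). \tag{15}$$

Thus all $T_k$ are finite almost surely. The added subproblem gives

$$\|x^k-\bar x\|>r_{T_{k+1}}\quad\text{for all }k. \tag{16}$$

(a) Take $L_i=1$ for all $i$. By (15),

$$\mathbb E\Big[\exp\frac{T_{k+1}-T_k}{2m}\ \Big|\ \mathcal F_{T_k}\Big]\le(q+1)\sum_{j\ge1}\exp\Big(\frac j{2m}-\frac{j-1}m\Big)=:(q+1)C',$$

where $C'>1$ depends only on $m$. Hence $\mathbb E\exp(T_k/(2m))\le((q+1)C')^k$. With $\Gamma:=2m\ln(2(q+1)C')$, Markov's inequality gives $\Pr(T_k>\Gamma k)\le2^{-k}$. By the Borel-Cantelli lemma, almost surely

$$T_k\le\Gamma k\quad\text{for all large }k. \tag{17}$$

This holds for any choice of the $\omega_i$. Now take $\omega_i=1$. Then $r_i=r_0\tau^i$ with $\tau:=\varepsilon\eta/2$. By (16) and (17), the lower limit in (a) is at least $\tau^\Gamma$. Since $\Gamma/\ln(q+1)$ is bounded in $q$, this proves (a).

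(b) For $k\ge1$, let $\delta_k:=\sup_{j\ge k}e_j^{1/j}$. This sequence is nonincreasing and tends to zero. Take $L_i=1$ and

$$\omega_i:=1\big/\ln\big(3+1/\delta_{\lceil\sqrt{i+1}\,\rceil}\big).$$

Then $g\in C^2$ by Lemma 3.5(ii). By (17), almost surely $T_{k+1}\le2\Gamma k\le k^2$ for large $k$. For such $k$ we have $\omega_i\ge1/\ln(3+1/\delta_k)$ whenever $i<T_{k+1}$. It follows from (10) and (16) that

$$\|x^k-\bar x\|^{1/k}\ge r_0^{1/k}\Big(\frac\tau{\ln(3+1/\delta_k)}\Big)^{2\Gamma}.$$

Since $\delta_k\to0$, the right-hand side eventually exceeds $\delta_k\ge e_k^{1/k}$.

(c) Put $\varrho:=d+\kappa-1>1$. Take $L_i=i+1$, and define $\omega_i:=r_i^{\varrho-1}$ recursively together with (10). Then $g\in C^{d,\kappa}$ by Lemma 3.5(iii), and

$$\ln(1/r_{i+1})=\varrho\ln(1/r_i)+L_i\ln(1/\varepsilon)+\ln(2/\eta).$$

Since $\sum L_i\varrho^{-i}<\infty$, we obtain $\ln(1/r_i)=O(\varrho^i)$. Because $T_k\ge k$, (15) gives

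$$\Pr(T_{k+1}>T_k+1)\le(q+1)\exp(-(k+1)/m).$$

These probabilities are summable, so $T_k-k$ is almost surely bounded. The assertion now follows from (16). □

**Remark 3.7** The proof has three further consequences.

(i) The distribution of $g$ does not depend on the method. By Fubini's theorem, the estimates therefore hold for randomized methods too, provided that the iterates are jointly measurable in the draws of Construction 3.4 and the independent random seed of the method.

(ii) Part (c) remains true if round $k$ may contain $\exp(\varrho_1^k)$ subproblems, where $1<\varrho_1<\varrho$. Take $L_i=\lceil\varrho^i/(i+1)^2\rceil$. Then $\sum L_i\varrho^{-i}$ still converges, and the probabilities of $T_{k+1}>T_k+1$ are still summable.

(iii) The choice $\omega_i=r_i^{\,i}$ gives $g\in C^\infty$ by Lemma 3.2(i). By (16), almost surely no iterate equals $\bar x$. Thus finite termination cannot be guaranteed even for $C^\infty$ constraints. ◊

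## 4 Matching Upper Bounds

We first check that the rates in Theorem 3.6 are attained on the constructed examples. The iterations used for this are standard. We keep the normalization (4).

**Proposition 4.1** *Let $g$ be any outcome of Construction 3.4.*

*(a) The iteration $x^0=\hat x$, $x^{k+1}\in\operatorname{argmin}_{y\in X}G(x^k)^Ty$ satisfies $\|x^{k+1}-\bar x\|\le\frac12\|x^k-\bar x\|$.*

*(b) If $g\in C^2$, then Algorithm 3.1 of [5] converges superlinearly whenever $\bar x$ is an accumulation point of its iterates. The convergence is quadratic if $g$ and all $\theta_\nu$ have locally Lipschitz second derivatives.*

*(c) If $g\in C^{d,\kappa}$ with $d\ge2$, there is an iteration with one subproblem per step which, when started sufficiently close to $\bar x$ and its multiplier, converges with $\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^{d+\kappa-1})$.*

**Proof.** (a) We have $G(x^k)^T(x^{k+1}-\bar x)\le0$. With (13) and (4), this gives

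$$\tfrac12\|x^{k+1}-\bar x\|^2\le\big(G(\bar x)-G(x^k)\big)^T(x^{k+1}-\bar x)\le\tfrac14\|x^k-\bar x\|\,\|x^{k+1}-\bar x\| .$$

(b) By (12), the multiplier is $\bar\lambda=1$. The matrix $G'(\bar x)+\nabla^2g(\bar x)$ is positive definite by (4) and $\nabla^2g\succeq I$. Hence Theorem 2.4 applies. Its hypotheses are unaffected by the scaling of the costs.

(c) For $w=(x,\lambda)$, let $H(w):=(G(x)+\lambda\nabla g(x),\,g(x))$, and put $\bar w:=(\bar x,1)$. The matrix $H'(\bar w)$ is nonsingular, since its leading block is positive definite and $\nabla g(\bar x)\ne0$. Let $H_v$ be the map obtained by replacing $g$ with its Taylor polynomial of degree $d$ at $v$. It is determined by the subproblem with $Y=\{v\}$.

The matrix $H_v'(w)$ is continuous in $(v,w)$ and equals $H'(\bar w)$ at $(\bar x,\bar w)$. Hence, for all $v$ near $\bar x$, the map $w\mapsto w-H'(\bar w)^{-1}H_v(w)$ is $\frac12$-Lipschitz on a fixed ball around $\bar w$. Taylor's theorem gives $\|H_v(\bar w)\|=O(\|v-\bar x\|^{d+\kappa-1})$. By the contraction principle, for $v$ close to $\bar x$ the map $H_v$ has exactly one zero in that ball, and its distance from $\bar w$ is $O(\|v-\bar x\|^{d+\kappa-1})$.

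Let $w^{k+1}$ be the zero of $H_{x^k}$ nearest to $w^k=(x^k,\lambda^k)$. If $w^k$ is close enough to $\bar w$, this is the zero just found, and the assertion follows by induction. □

For a quadratic game with positive definite $M=G'$, the conclusion of (b) holds from every starting point. Indeed, the merit function decreases and $X$ is compact, so the iterates are bounded by [5, Lemma 2.4]. The left-hand side of condition (7) in [5] equals $v^TMv$ with $v=y_\beta(x)-y_\alpha(x)$. Thus every accumulation point is an equilibrium, by [5, Lemma 2.3 and Theorem 3.2].

We turn to integrable games. The use of an integrating factor to convert an equilibrium problem into an optimization problem is classical, see Carey [4]. Only local factors are available here, but they suffice if $G$ is *pseudomonotone*, that is, if $G(x)^T(y-x)\ge0$ always implies $G(y)^T(y-x)\ge0$. Every monotone map has this property.

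**Theorem 4.2** *Suppose that the game satisfies Assumption 1.1(i), is integrable, and has a pseudomonotone pseudo-gradient. Then there is a method of width one which, for every admissible $g$, finds and recognizes an equilibrium after finitely many rounds.*

**Proof.** By Lemma 2.6, the set $\{x\mid G(x)\ne0\}$ is covered by countably many closed balls $B_i$, each contained in an open ball $U_i$ on which $\nabla u_i=\varphi_iG$ with $\varphi_i>0$. These objects depend only on the game.

For $i=1,2,\dots$, the method computes a minimizer $y_i$ of $u_i$ over $X\cap B_i$. It also computes a minimizer $y_i'$ of $g$ over $\{x\in B(0,i)\mid G(x)=0\}$, if this set is nonempty. Returned points with $g>0$ are discarded. Each remaining point $y$ is tested by minimizing $G(y)^Tx$ over $x\in X\cap B(y,1)$. Since $X$ is convex, $y$ solves (1) if and only if the optimal value is $G(y)^Ty$. The first point that passes the test is output in all later rounds.

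It remains to show that some point passes. Let $\bar x$ be an equilibrium. If $G(\bar x)=0$ and $i\ge\|\bar x\|$, then $y_i'$ is a feasible zero of $G$ and solves (1).

Otherwise, $\bar x\in B_i$ for some $i$. Let $x\in X\cap U_i$. By (1) and pseudomonotonicity,

$$G\big(\bar x+t(x-\bar x)\big)^T(x-\bar x)\ge0\quad\text{for all }t\in[0,1].$$

Integration of $\nabla u_i=\varphi_iG$ along this segment gives $u_i(x)\ge u_i(\bar x)\ge u_i(y_i)$. Since $U_i$ is open, $y_i$ is a local minimizer of $u_i$ on $X$. Hence $\varphi_i(y_i)G(y_i)^T(x-y_i)\ge0$ for all $x\in X$, and $y_i$ solves (1). □

Combining the two theorems yields a dichotomy.

**Corollary 4.3** *Suppose that the game satisfies Assumption 1.1(i) and that $G$ is pseudomonotone. Then the following statements are equivalent, where all methods have finite width.*

*(i) The game is integrable.*

*(ii) Some method terminates finitely at an equilibrium for every admissible $g$.*

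*(iii) Some method converges R-superlinearly to an equilibrium for every strongly convex $g\in C^{1,1}$ with a Slater point.*

*(iv) Some method converges to an equilibrium with R-order exceeding two for every strongly convex $g\in C^{2,1}$ with a Slater point.*

*For a strongly monotone quadratic game, they hold if and only if $n\le2$ or $G'$ is symmetric.*

**Proof.** Theorem 4.2 shows that (i) implies (ii), and (ii) clearly implies (iii) and (iv). If (i) fails, then Theorem 3.6(a) excludes (iii), and Theorem 3.6(c) with $d=2$, $\kappa=1$ excludes (iv). The last assertion follows from the discussion after Definition 2.5. □

## 5 Final Remarks

For a nonintegrable game, no other choice of subproblems of the form (2) can guarantee a better order than the Newton method of [5] attains for $C^{2,1}$ data. Nor can it extend superlinear convergence from $C^2$ to all $C^{1,1}$ constraints. Both statements already hold for two players with quadratic costs in $\mathbb R^3$.

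The results concern the smoothness of the constraint, not that of the costs, and they rely on the form (2). Some restriction on the subproblems is unavoidable. An objective containing $\nabla g$ could measure the residual of the optimality conditions and solve the game at once. Reformulations that use an explicit dual description of $X$, such as [1], likewise lie outside the model. Finally, we have not optimized the exponent $\mu$ in Theorem 3.6(a). How the best linear factor depends on the size of the defect in (3) remains open.
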